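# A CLASSIFICATION OF THE UNIVERSAL MULTIPLIER RULES BETWEEN STRONG AND C-STATIONARITY FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplier rule for mathematical programs with equilibrium constraints (MPECs) prescribes a closed set in which the multipliers of $k$ biactive complementarity pairs can be found. We call the rule universal if, at local minimizers satisfying the MPEC-Abadie constraint qualification, it can be imposed on any number of disjoint groups of $k$ pairs at once. We characterize the universal rules that imply C-stationarity: they are those for which certain explicit maps into a sphere are not nilpotent. For rules that imply M-stationarity, the criterion becomes a finite linear system modulo a prime. This gives rules sharper than M-stationarity that are universal separately but not together. Among closed semialgebraic cones that imply C-stationarity, the maximal families of rules that can be combined correspond bijectively to the Morava K-theories. An example shows that the restriction to C-stationarity cannot be dropped.

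**Key Words.** Mathematical programs with equilibrium constraints, Abadie constraint qualification, M-stationarity, C-stationarity, multiplier rules, nilpotence theorem.

## 1 Introduction

We study the mathematical program with equilibrium constraints (MPEC)

$$
\min f(z)\quad\text{s.t.}\quad g(z)\le 0,\quad h(z)=0,\quad G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0 \tag{1}
$$

with continuously differentiable data. Its usual stationarity concepts differ only in what they require of the multipliers of the *biactive* pairs, those with $G_i=H_i=0$.

Flegel and Kanzow [6] introduced the constraint qualification MPEC-ACQ and asked which first order conditions follow from it. They obtained A-stationarity. It was later shown that M-stationarity holds as well [7, 21], and hence so does the C-stationarity of Scheel and Scholtes [18]. Harder derived M-stationarity from convex combinations of the multipliers found in [6], see [9]. He then showed that M-stationarity can be sharpened, and he obtained a whole class of conditions between strong and C-stationarity [10]. This is the closest earlier work.

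Each of these results adds conditions to the list. We ask for the complete list, including conditions that couple several pairs. A *rule* is a closed set $\Sigma\subseteq(\mathbb R^2)^k$ of permitted multipliers. It is *universal* if $\Sigma^N$ is a necessary optimality condition under MPEC-ACQ for every $N$. We prove the following.

- A rule that implies C-stationarity is universal if and only if certain explicit maps into the sphere $S^{2k}$ have no null-homotopic smash power (Theorem 3.4).
- A rule that implies M-stationarity is universal if and only if it contains one of finitely many explicit sign rules. These are given by weights modulo a prime on the partitions of the biactive set (Theorem 4.2).
- Among closed semialgebraic cones that imply C-stationarity, there is exactly one maximal family of combinable rules for each Morava K-theory (Theorem 5.2).

The main work is the converse, which turns a topological obstruction into a counterexample. This is not immediate, since multiplier sets are convex and homotopies are not. We show that every rule which implies C-stationarity and omits an M-stationary multiplier can force a convex multiplier set to evaluate an arbitrary continuous map approximately.

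Conditions that refer to several multipliers or to the problem data, such as those in [2, 8, 20], are not rules in our sense. Some of our tools have precedents elsewhere. Essential projections, and their dependence on the coefficients, occur in Mertens' theory of stable equilibria [14]. Simulating continuous maps by equilibrium conditions is familiar from [4], and our nearest point device resembles that of [13].

Section 2 reduces the question to one about polytopes. Section 3 proves the general criterion. Section 4 treats rules that imply M-stationarity, and Section 5 determines which rules can be combined. Section 6 collects the results.

We write $I=[0,1]$, $s^+=\max\{s,0\}$, and $[s]$ for the point of $I$ nearest to $s$. A box is a product of compact intervals. Elements of $(\mathbb R^2)^k$ are written $\lambda=(\lambda_1,\dots,\lambda_k)$ with $\lambda_i=(a_i,b_i)$. The letters in (1) are reused after Lemma 2.2.

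## 2 Multiplier Rules and Admissible Polytopes

Let $z^*$ be feasible for (1), and let $\beta$ be the set of biactive indices, listed in increasing order. MPEC-ACQ says that the tangent cone of the feasible set at $z^*$ is unchanged when $g,h,G,H$ are replaced by their linearizations. The weaker Guignard condition MPEC-GCQ asks this only of the polar cone.

A *multiplier* is a vector $(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ with $\lambda^g\ge0$ that vanishes on the inactive components of $g,G,H$ and satisfies

$$
\nabla f(z^*)+\nabla g(z^*)\lambda^g+\nabla h(z^*)\lambda^h-\nabla G(z^*)\lambda^G-\nabla H(z^*)\lambda^H=0 .
$$

The biactive parts $((\lambda_i^G,\lambda_i^H))_{i\in\beta}$ of all multipliers form a convex set $\Lambda(z^*)$. Strong, M- and C-stationarity ask for a point of $\Lambda(z^*)$ all of whose pairs lie, respectively, in

$$
\mathbb R^2_+,\qquad \mathsf M=\mathbb R^2_+\cup\{ab=0\},\qquad \mathsf C=\{ab\ge0\}.
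$$

**Definition 2.1** *A* rule of order $k$ *is a closed set $\Sigma\subseteq(\mathbb R^2)^k$. It is* valid *if it meets $\Lambda(z^*)$ whenever $z^*$ is a local minimizer of an MPEC, MPEC-ACQ holds at $z^*$, and $|\beta|=k$. It is* universal *if $\Sigma^N$ is valid for all $N\ge1$.*

Universality is a mild requirement. Suppose that a stationarity concept consists of valid rules $\Sigma_k$ of all orders $k$, and that it remains satisfied when a pair is deleted. Then $\Sigma_{kN}\subseteq\Sigma_k^N$, so each $\Sigma_k$ is universal. This applies to A-, C- and M-stationarity.

Put $\mathsf A_0=\{a\ge0\}$, $\mathsf A_1=\{b\ge0\}$ and $\mathsf A_\sigma=\prod_i\mathsf A_{\sigma_i}$ for $\sigma\in\{0,1\}^k$. The vectors $\sigma$ encode the partitions of $\beta$. A polytope is *admissible* if it meets every $\mathsf A_\sigma$.

**Lemma 2.2** *A rule is valid if and only if it meets every admissible polytope.*

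**Proof.** At a local minimizer satisfying MPEC-ACQ, or merely MPEC-GCQ, the set $\Lambda(z^*)$ meets every $\mathsf A_\sigma$; see [6, proof of Theorem 3.11] and [9, Proposition 3.1]. Being convex, it contains an admissible polytope.

Conversely, let $\Lambda$ be admissible with vertices $\lambda^1,\dots,\lambda^m$, and consider

$$
\min\ \xi\quad\text{s.t.}\quad (\lambda^j)^Tx\le\xi\ \ (j\le m),\qquad x_{i1},x_{i2}\ge0,\ \ x_{i1}x_{i2}=0\ \ (i\le k). \tag{2}
$$

Given a feasible $x$, put $\sigma_i=0$ if $x_{i2}=0$ and $\sigma_i=1$ otherwise. Any $\lambda\in\Lambda\cap\mathsf A_\sigma$ gives $\xi\ge\lambda^Tx\ge0$, so the origin is a minimizer. The data are affine, so MPEC-ACQ holds [6, Theorem 3.7]. Finally, the multiplier equation gives $\Lambda(0)=\Lambda$. $\square$

The vector $(x,\xi)=(0,1)$ shows that (2) also satisfies MPEC-MFCQ and the MPEC-Slater condition of [6]. Our results are therefore unchanged if MPEC-ACQ is replaced by either of these, by affinity of the data, or by MPEC-GCQ.

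Given an admissible $\Lambda$, choose $\lambda^\sigma\in\Lambda\cap\mathsf A_\sigma$ and let $\lambda:I^k\to\Lambda$ be the multilinear interpolation of these points. Then

$$
t_i=0\ \Rightarrow\ \lambda_i(t)\in\mathsf A_0,\qquad t_i=1\ \Rightarrow\ \lambda_i(t)\in\mathsf A_1. \tag{3}
$$

The next lemma is essentially Harder's argument [10].

**Lemma 2.3** *Let $\Sigma\subseteq\mathsf C$ be closed, contain $\mathbb R_+^2$, and separate $(1,-1)$ from $(-1,1)$ in the plane. Then $\Sigma$ is universal.*

**Proof.** Let $U$ be the component of $\mathbb R^2\setminus\Sigma$ containing $(1,-1)$. It contains $\mathsf A_0\setminus\Sigma$, while $\mathsf A_1\setminus\Sigma$ lies in the component of $(-1,1)$. Let $\psi=\operatorname{dist}(\cdot,\Sigma)$ on $U$ and $\psi=-\operatorname{dist}(\cdot,\Sigma)$ elsewhere. By (3) and the Poincaré–Miranda theorem, the functions $\psi(\lambda_i(t))$ have a common zero, whatever the number of pairs. $\square$

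In particular, the cones $\mathsf H(t)=\mathbb R^2_+\cup\mathbb R_-(t,1-t)$, $t\in I$, are universal.

## 3 Classification of Universal Rules

Section 3.1 attaches maps to a rule. Section 3.2 constructs counterexamples, and Section 3.3 proves the criterion.

### 3.1 The Maps Attached to a Rule

Let $Z$ be a compact subset of a Euclidean space, $W$ a box of dimension $d\ge1$, and $\pi:Z\to W$ continuous. It induces a pointed map

$$
\hat\pi:\ Z/\pi^{-1}(\partial W)\to W/\partial W=S^d,
$$

where $Z/\emptyset$ is $Z$ with a base point added. The product $\pi\times\pi'$ induces the smash product $\hat\pi\wedge\hat\pi'$. We call $\hat\pi$ *nilpotent* if some smash power of it is null-homotopic.

We say that $\pi$ has the *coincidence property* if every continuous map $Z\to W$ agrees with $\pi$ somewhere. The following lemma is of a classical type; compare [11].

**Lemma 3.1** *(a) If $\hat\pi$ is not null-homotopic, then $\pi$ has the coincidence property.*

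*(b) If $\hat\pi$ is null-homotopic, then $\pi\times\mathrm{id}_I$ does not have the coincidence property.*

**Proof.** (a) Identify $W$ with a round ball, and suppose that $\varphi(z)\neq\pi(z)$ for all $z$. Let $q(z)$ be the point where the ray from $\varphi(z)$ through $\pi(z)$ leaves $W$. Then $q$ is continuous and equals $\pi$ on $\pi^{-1}(\partial W)$. The straight homotopy from $\pi$ to $q$ is a null-homotopy of $\hat\pi$.

(b) Let $S=\partial(W\times I)$ and $A=(\pi\times\mathrm{id})^{-1}(S)$. Collapsing the disc $(\partial W\times I)\cup(W\times\{1\})$ gives a homotopy equivalence $c:S\to W/\partial W$. A null-homotopy of $\hat\pi$ extends $c\circ(\pi\times\mathrm{id})|_A$ to $Z\times I$. By Borsuk's homotopy extension theorem, $(\pi\times\mathrm{id})|_A$ extends to a map $q:Z\times I\to S$.

Let $\varphi$ be $q$ followed by reflection through the centre of $W\times I$. A coincidence of $\varphi$ with $\pi\times\mathrm{id}$ would lie in $A$. There it would give $\varphi=q$, which is impossible. $\square$

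For $t\in I^k$ let $e(t)=((t_i,1-t_i))_{i\le k}$. Note that

$$
w\ge0,\quad R>0,\quad \sigma\in\{0,1\}^k\quad\Longrightarrow\quad w-Re(\sigma)\in\mathsf A_\sigma. \tag{4}
$$

For a rule $\Sigma$ of order $k$ and $R>0$, put $W=[0,2R]^{2k}$ and define

$$
Z_{\Sigma,R}=\{(t,w)\in I^k\times W\mid w-Re(t)\in\Sigma\},\qquad \pi_{\Sigma,R}(t,w)=w .
$$

Up to the order of the coordinates, $\pi_{\Sigma\times\Sigma',R}=\pi_{\Sigma,R}\times\pi_{\Sigma',R}$.

### 3.2 Construction of Counterexamples

Call a rule $\Sigma$ of order $k$ *sharp* if $\Sigma\subseteq\mathsf C^k$ and $\mathsf M^k\not\subseteq\Sigma$. We first show that a sharp rule can select the almost largest entries of a vector $u$. For $\omega\in\mathbb R^n_+$ write $|\omega|=\sum_j\omega_j$.

**Lemma 3.2** *Let $\Sigma$ be sharp, $n\ge1$ and $\eta>0$. There are $N\geq 1$ and a polytope $P$ of triples $(u,\omega,\lambda)\in I^n\times\mathbb R^n_+\times(\mathbb R^2)^{kN}$ with $|\omega|\le1$ such that:*

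*(a) For each $\sigma\in\{0,1\}^{kN}$ there is an $\omega$ such that, for every $u\in I^n$, some $\lambda\in\mathsf A_\sigma$ satisfies $(u,\omega,\lambda)\in P$.*

*(b) If $(u,\omega,\lambda)\in P$ and $\lambda\in\Sigma^N$, then $u_j<|\omega|+\eta$ for all $j$, and $u_j\ge|\omega|$ whenever $\omega_j>0$.*

**Proof.** Choose $\lambda^*\in\mathsf M^k\setminus\Sigma$ and let $J=\{i\mid\lambda_i^*\notin\mathbb R^2_+\}$. Exchanging the components of a pair preserves $\mathsf C^k$ and permutes the sets $\mathsf A_\sigma$. We may therefore assume that $\lambda^*_i=(0,-c_i)$ with $c_i>0$ for $i\in J$. For $y\in\mathbb R_+^J$ and $s\in\mathbb R$ define

$$
\ell_i(y,s)=(-y_i,-c_is)\quad(i\in J),\qquad \ell_i(y,s)=\lambda_i^*\quad(i\notin J).
$$

Since $\Sigma$ is closed, there is $\delta>0$ with

$$
\ell(y,s)\notin\Sigma\quad\text{whenever all } y_i\le\delta\text{ and }1\le s\le1+\delta. \tag{5}
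$$

We use one group of $k$ pairs for each $(j,m)$, where $1\le j\le n$ and $m$ is an integer with $0\le m\le1/(\eta\delta)$. Take variables $y^{jm}\in\mathbb R^J_+$, the sum of all their entries being at most $\delta$, and set

$$
\omega_j=\frac1\delta\sum_{m,i}y_i^{jm},\qquad s^{jm}=\frac{u_j-|\omega|}{\eta}-m\delta,\qquad \lambda^{jm}=\ell(y^{jm},s^{jm}).
$$

These expressions are affine in $(u,y)$, so the resulting triples form a polytope $P$.

(a) If $\sigma$ vanishes at all positions $(j,m,i)$ with $i\in J$, take $y=0$. Otherwise choose one such position where $\sigma$ equals $1$, set its variable to $\delta$, and set all others to $0$. Then $|\omega|=1$, so all $s^{jm}\le0$. Every component of $\lambda$ is now nonnegative, except the first component of the chosen pair. In both cases $\lambda\in\mathsf A_\sigma$ for every $u$.

(b) If $u_j\ge|\omega|+\eta$, then $1\le s^{j0}\le1/\eta$. Some $s^{jm}$ then lies in $[1,1+\delta]$, contrary to (5). If $\omega_j>0$, then some $y_i^{jm}>0$. Since $\lambda_i^{jm}\in\mathsf C$, we get $s^{jm}\ge0$, and hence $u_j\ge|\omega|$. $\square$

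The next proposition replaces continuous maps by polytopes. It is the source of all our counterexamples.

**Proposition 3.3** *Let $\Sigma$ be sharp, $\Sigma'$ any rule of order $K$, $B$ a box (possibly a point), and $R>0$. Suppose that $w:I^K\times B\to\mathbb R^{2K}_+$ and $\varphi:I^K\times B\to B$ are continuous and satisfy*

$$
\varphi(t,\theta)=\theta\quad\Longrightarrow\quad w(t,\theta)-Re(t)\notin\Sigma'. \tag{6}
$$

*Then $\Sigma'\times\Sigma^N$ is not valid for some $N$.*

**Proof.** Put $X=I^K\times B$ and $F=(w,\varphi)$. By (6), the compactness of $X$ and the closedness of $\Sigma'$, there is $\varepsilon>0$ such that

$$
(t,\theta)\in X,\quad \|(w',\theta)-F(t,\theta)\|\le\varepsilon\quad\Longrightarrow\quad w'-Re(t)\notin\Sigma'. \tag{7}
$$

Choose $\rho>0$ such that $\|x-x'\|\le2\rho$ implies $\|F(x)-F(x')\|\le\varepsilon/2$. Choose $x^1,\dots,x^n\in X$ such that every point of $X$ is within distance $\rho$ of one of them. The functions

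$$
h_j(x)=\|x\|^2-\|x-x^j\|^2
$$

are affine. Let $|h_j|\le L$ on $X$ for all $j$, and choose $\kappa>0$ with $2\kappa L\le1$ and $\kappa(2L+\rho^2)\operatorname{diam}F(X)\le\varepsilon/2$. Put

$$
u_j(x)=1-\kappa(L-h_j(x))\in[1-2\kappa L,1].
$$

Let $P$ be given by Lemma 3.2 with $\eta=\kappa\rho^2$. For $\omega\geq 0$ with $|\omega|\le1$, define

$$
(w^\omega,\theta^\omega)=\sum_j\omega_jF(x^j)+(1-|\omega|)F(x^1)\ \in\ \mathbb R_+^{2K}\times B .
$$

This is affine in $\omega$, so

$$
\Lambda=\bigl\{(w^\omega-Re(t),\ \lambda)\ \big|\ t\in I^K,\ (u(t,\theta^\omega),\omega,\lambda)\in P\bigr\}
$$

is a polytope. It is admissible: given $(\sigma',\sigma)$, take $t=\sigma'$, take $\omega$ and $\lambda$ from Lemma 3.2 (a), and use (4).

Consider a point of $\Lambda$ with $\lambda\in\Sigma^N$, and put $x=(t,\theta^\omega)$. Lemma 3.2 (b) gives $1-|\omega|<\kappa(2L+\rho^2)$. If $\omega_j>0$, it also gives $u_j(x)>u_{j'}(x)-\eta$ for all $j'$, so that

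$$
\|x-x^j\|^2<\min_{j'}\|x-x^{j'}\|^2+\rho^2\le2\rho^2 .
$$

Hence $\|(w^\omega,\theta^\omega)-F(x)\|\le\varepsilon$, and (7) gives $w^\omega-Re(t)\notin\Sigma'$. Thus $\Lambda$ misses $\Sigma'\times\Sigma^N$. $\square$

### 3.3 The Criterion

**Theorem 3.4** *A rule $\Sigma\subseteq\mathsf C^k$ is universal if and only if none of the maps $\hat\pi_{\Sigma,R}$, $R>0$, is nilpotent. The "if" part holds for every rule.*

**Proof.** Suppose that none of the maps is nilpotent. Let $\Lambda\subseteq(\mathbb R^2)^{kN}$ be admissible, let $\lambda(t)$ be as in (3), and choose $R>\max_\sigma\|\lambda^\sigma\|_\infty$. The map $\lambda(t)+Re(t)$ is the multilinear interpolation of the points $\lambda^\sigma+Re(\sigma)\in[0,2R]^{2kN}$, so it takes values in this box. Lemma 3.1 (a) gives $(t,w)\in Z_{\Sigma^N,R}$ with $w=\lambda(t)+Re(t)$. Then $\lambda(t)\in\Lambda\cap\Sigma^N$.

For the converse, first let $\Sigma$ be sharp, and suppose that $\hat\pi_{\Sigma^N,R}$ is null-homotopic. Put $B=[0,2R]^{2kN}\times I$ and write $\theta=(w,s)\in B$. By Lemma 3.1 (b), there is a continuous $\varphi:Z_{\Sigma^N,R}\times I\to B$ with $\varphi(t,\theta)\ne\theta$ everywhere. Extend it to $I^{kN}\times B$ by Tietze's theorem. Then (6) holds with $\Sigma'=\Sigma^N$ and $w(t,\theta)=w$. By Proposition 3.3, some power of $\Sigma$ is not valid.

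If $\Sigma$ is not sharp, it contains $\mathsf M^k$, and hence $\Sigma_0=\mathsf H(0)^k$. This rule is sharp, and it is universal by Lemma 2.3. So $\hat\pi_{\Sigma_0,R}$ is not nilpotent. It factors through $\hat\pi_{\Sigma,R}$, which is therefore not nilpotent either. $\square$

For single pairs, Lemma 2.3 turns out to have a converse.

**Corollary 3.5** *A closed set $\Sigma\subseteq\mathsf C$ is universal if and only if it contains $\mathbb R^2_+$ and separates $(1,-1)$ from $(-1,1)$.*

**Proof.** Sufficiency is Lemma 2.3. Every point of $\mathbb R_+^2$ is an admissible polytope, so a valid rule contains $\mathbb R^2_+$. Suppose that a path $c:I\to\mathbb R^2\setminus\Sigma$ joins $(1,-1)$ to $(-1,1)$. It must cross $\mathsf M$, so $\Sigma$ is sharp. Make the path constant near its ends. Then $w(t)=c(t)+Re(t)\ge0$ for large $R$, and Proposition 3.3 applies with $\Sigma'=\Sigma$ and $B$ a point. $\square$

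The assumption $\Sigma\subseteq\mathsf C^k$ cannot be omitted from Theorem 3.4.

**Example 3.6** Let $\Delta$ be the barycentric subdivision of a triangulation of the dunce hat [22], with vertex set $V$. This complex is two-dimensional and contractible. Every face that is not a triangle lies in at least two triangles, and every set of pairwise adjacent vertices is a face. We count $\emptyset$ as a face and put

$$
D=\{d\in\mathbb R^V_+\mid\operatorname{supp}d\in\Delta\},\qquad
\Gamma=\bigcup_{F\in\Delta}\{x\mid x_v=0\text{ if }v\in F,\ \ x_v\ge0\text{ if }F\cup\{v\}\in\Delta\}.
$$

The negative of a regular normal to $D$ at a point with support $F$ lies in the corresponding piece of $\Gamma$. Hence the limiting normal cone satisfies $-N_D(0)\subseteq\Gamma$.

Introduce one pair for each non-edge $\{u,v\}$, and label its two components $u$ and $v$. Every label occurs. Let $k$ be the number of pairs, let $L:\mathbb R^{2k}\to\mathbb R^V$ add the components with equal label, and put $\Sigma=L^{-1}(\Gamma)$.

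*The rule $\Sigma$ is universal.* Let $\Lambda\subseteq\mathbb R^{2kN}$ be admissible, and let $L$ act on each group. For $d\in D^N$, the vector $L^Td$ satisfies the complementarity constraints in (2). So the convex function $d\mapsto\max_{\lambda\in\Lambda}(L\lambda)^Td$ is minimized over $D^N$ at $0$. By [17, 6.41 and 8.15], $0\in L\Lambda+N_D(0)^N$. Thus $\Lambda$ meets $\Sigma^N$.

*The map $\hat\pi_{\Sigma,R}$ is null-homotopic for large $R$.* Put $q_v(t)=(1-2(Le(t))_v)^+$. For a non-edge $\{u,v\}$ we have $(Le(t))_u+(Le(t))_v\ge1$, so the support of $q(t)$ is a face. On the closed set where $\max_vq_v\ge1/2$, define $r=q/\sum_vq_v\in|\Delta|$. Since $|\Delta|$ is a contractible polyhedron, $r$ extends continuously to $I^k$.

If $(Le(t))_v\le1/4$, then $r_v(t)\ge1/6$. Hence $r(t)-\frac16\mathbf 1+Le(t)$ is nonnegative, and it equals $Lw(t)$ for some continuous $w\ge0$.

Suppose that $L(w(t)-e(t))=r(t)-\frac16\mathbf 1$ lies in the piece of $\Gamma$ belonging to $F$. Then every $v$ with $F\cup\{v\}\in\Delta$ lies in the support of $r(t)$, which has at most three elements. So $F$ is a triangle and $\sum_vr_v(t)=1/2$, a contradiction. Thus $w(t)-e(t)\notin\Sigma$ for all $t$. For large $R$, the map $w(t)+(R-1)e(t)$ takes values in $[0,2R]^{2k}$ and has no coincidence with $\pi_{\Sigma,R}$. Lemma 3.1 (a) proves the claim. $\square$

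By Proposition 3.3, the product of this rule with a sharp rule is never universal. This is a polyhedral analogue of the conflict between limiting and topological arguments studied by Bressan [3] and Sussmann [19].

## 4 Rules between Strong and M-Stationarity

Write $\mathsf M=\mathsf M_0\cup\mathsf M_1\cup\mathsf M_*$, where

$$
\mathsf M_0=\{0\}\times\mathbb R_-,\qquad \mathsf M_1=\mathbb R_-\times\{0\},\qquad \mathsf M_*=\mathbb R_+^2 .
$$

A *pattern* $\tau\in\{0,1,*\}^k$ determines the cell $\mathsf M_\tau=\prod_i\mathsf M_{\tau_i}$. Let $\chi_\tau$ be the indicator function of the set of those $\sigma\in\{0,1\}^k$ that agree with $\tau$ outside its stars.

A *weight modulo a prime $p$* is a function $\nu:\{0,1\}^k\to\mathbb F_p$ with $\sum_\sigma\nu(\sigma)=1$. We put

$$
\nu(\tau)=\sum_\sigma\chi_\tau(\sigma)\nu(\sigma),\qquad \Sigma_\nu=\bigcup_{\nu(\tau)\ne0}\mathsf M_\tau .
$$

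We need one topological lemma. Define the rays $r_0=\mathsf M_0$, $r_1=\mathsf M_1$ and $r_*=\mathbb R_+(1,1)$. Let $Y$ be their union, and let $r_\tau=\prod_ir_{\tau_i}$. Call a continuous map $\mu:I^K\to(\mathbb R^2)^K$ *normalized* if $\mu_i(\theta)=(1,-1)$ for $\theta_i=0$ and $\mu_i(\theta)=(-1,1)$ for $\theta_i=1$.

**Lemma 4.1** *(a) For each weight $\nu$ on $\{0,1\}^K$, every normalized map meets some $r_\tau$ with $\nu(\tau)\ne0$.*

*(b) Let $K\ge3$, and let $T'$ be a set of patterns such that the constant function $1$ is an integer combination of the $\chi_\tau$, $\tau\in T'$. Choose a point $y_\tau$ in the relative interior of $r_\tau$ for each $\tau\in T'$. Then some normalized map meets $Y^K$ only in these points.*

**Proof.** Let $\Omega=\mathbb R^{2K}\setminus Y^K$. Orient $r_0$ and $r_1$ towards the origin and $r_*$ away from it. Then $L_j=r_j+r_*$, $j=0,1$, and $L_\sigma=\prod_iL_{\sigma_i}$ are locally finite cycles.

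For $K=1$, the set $\Omega$ consists of three open convex sectors. Intersection numbers with $L_0$ and $L_1$ identify $H_1(\mathbb R^2,\Omega)$ with $\mathbb Z^{\{0,1\}}$. With suitable orientations, a short segment crossing $r_\tau$ has class $\chi_\tau$, and the segment from $(1,-1)$ to $(-1,1)$ has class $1$.

For general $K$, the Künneth formula gives $H_K(\mathbb R^{2K},\Omega)=\mathbb Z^{\{0,1\}^K}$. The value of a class at $\sigma$ is its intersection number with $L_\sigma$, up to a sign depending only on $K$. A small cube transversal to $r_\tau$ at $y_\tau$ has class $\chi_\tau$. The normalized maps form a convex set and send $\partial I^K$ into $\Omega$. Hence they all have the class of the product of segments, which is $1$.

(a) With coefficients in $\mathbb F_p$, a normalized map has intersection number $\pm1$ with the cycle

$$
\sum_\sigma\nu(\sigma)L_\sigma=\sum_\tau\nu(\tau)r_\tau .
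$$

So it meets the support of this cycle.

(b) The set $\Omega$ is covered by the $3K$ open convex sets on which a given pair lies in a given sector. The nerve of this cover is the join of $K$ three-point sets, so $\Omega$ is $(K-2)$-connected. By the Hurewicz theorem,

$$
\pi_{K-1}(\Omega)=H_{K-1}(\Omega)=H_K(\mathbb R^{2K},\Omega).
$$

In this group, the boundary of a normalized map is an integer combination of the boundaries of the small cubes at the points $y_\tau$. These boundaries are null-homotopic in $\Omega'=\Omega\cup\{y_\tau\mid\tau\in T'\}$. Hence the boundary values of a normalized map extend to a map $I^K\to\Omega'$, which is again normalized. $\square$

**Theorem 4.2** *Let $\Sigma\subseteq\mathsf M^k$ be closed, and put $T=\{\tau\mid\mathsf M_\tau\not\subseteq\Sigma\}$. The following are equivalent:*

*(a) $\Sigma$ is universal.*

*(b) For some prime $p$, the constant function $1$ is not an $\mathbb F_p$-linear combination of the $\chi_\tau$, $\tau\in T$.*

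*(c) $\Sigma\supseteq\Sigma_\nu$ for some weight $\nu$ modulo some prime $p$.*

**Proof.** We have $\Sigma_\nu\subseteq\Sigma$ if and only if $\nu(\tau)=0$ for all $\tau\in T$. So (b) and (c) are equivalent, prime by prime, by linear duality.

(c) $\Rightarrow$ (a). Since $\mathbb F_p$ is a field, $\Sigma_\nu^N=\Sigma_{\nu\otimes\cdots\otimes\nu}$. It therefore suffices to show that every $\Sigma_\nu$ is valid. Let $\Lambda$ be admissible and $\lambda(t)$ as in (3). For $\theta\in[-1,2]^k$, put $t_i=[\theta_i]$ and

$$
\mu_i(\theta)=\begin{cases}(1+\theta_i)\lambda_i(t)-\theta_i(1,-1),&\theta_i<0,\\ \lambda_i(t),&0\le\theta_i\le1,\\ (2-\theta_i)\lambda_i(t)+(\theta_i-1)(-1,1),&\theta_i>1.\end{cases}
$$

After rescaling the cube, $\mu$ is normalized. By Lemma 4.1 (a), $\mu(\theta)\in r_\tau$ for some $\theta$ and some $\tau$ with $\nu(\tau)\ne0$.

If $\theta_i<0$, the first component of $\mu_i(\theta)$ is positive by (3). This forces $\tau_i=*$, so the second component is positive too, and $\lambda_i(t)\in\mathbb R^2_+$. The case $\theta_i>1$ is symmetric. For the remaining indices, $\lambda_i(t)=\mu_i(\theta)$. Hence $\lambda(t)\in\Lambda\cap\mathsf M_\tau$.

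(a) $\Rightarrow$ (b). Suppose that (b) fails. Then $T\neq\emptyset$, so $\Sigma$ is sharp. Let $Q$ be the quotient of $\mathbb Z^{\{0,1\}^k}$ by the span of the $\chi_\tau$, $\tau\in T$, and let $u\in Q$ be the class of $1$. Then $u\in pQ$ for every prime $p$. As $Q$ is finitely generated, $u$ has finite order $m$. Factor $m=p_1\cdots p_s$ into primes and write $u=p_ju_j$. Then

$$
u^{\otimes(s+1)}=mu\otimes u_1\otimes\cdots\otimes u_s=0 .
$$

Choose $N\geq s+1$ with $K=kN\ge3$. Let $T'$ consist of the patterns of length $K$ with at least one of their $N$ groups in $T$. By right exactness of the tensor product, $u^{\otimes N}=0$ means that $1$ is an integer combination of the $\chi_\tau$, $\tau\in T'$.

Since $\Sigma^N$ is closed, for each $\tau\in T'$ there is a point $q_\tau\notin\Sigma^N$ in the relative interior of $\mathsf M_\tau$. Its sign vector $y_\tau$ lies in the relative interior of $r_\tau$. Let $\mu$ be given by Lemma 4.1 (b). Choose a continuous map $D$ from $\mathbb R^{2K}$ to the positive diagonal matrices with $D(y_\tau)y_\tau=q_\tau$ for all $\tau\in T'$.

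Let $s_i(\theta)$ be the sum of the two components of $\mu_i(\theta)$. For $t,\theta\in I^K$ define

$$
\gamma_i(t,\theta)=\begin{cases}s_i(\theta)\,(\tfrac12,\tfrac12),&s_i(\theta)\ge0,\\ s_i(\theta)\,(t_i,1-t_i),&s_i(\theta)\le0.\end{cases}
$$

Let $F_i(t,\theta)$ be the first component of $\mu_i(\theta)-\gamma_i(t,\theta)$, and put

$$
\varphi_i(t,\theta)=[\theta_i+F_i(t,\theta)],\qquad w(t,\theta)=D(\mu(\theta))\gamma(t,\theta)+Re(t).
$$

For large $R$ we have $w\ge0$. We verify (6) with $\Sigma'=\Sigma^N$.

Let $\varphi(t,\theta)=\theta$. Since $F_i=1$ for $\theta_i=0$ and $F_i=-1$ for $\theta_i=1$, this forces $F=0$. The pairs $\mu_i$ and $\gamma_i$ have the same sum, so $\mu(\theta)=\gamma(t,\theta)$. Suppose that $D(\mu)\mu\in\Sigma^N$. Then each $\mu_i$ lies in $\mathsf M\cap(r_*\cup\mathbb R_-^2)=Y$. Hence $\mu(\theta)=y_\tau$ for some $\tau\in T'$, and $D(\mu)\mu=q_\tau\notin\Sigma^N$, a contradiction.

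By Proposition 3.3, $\Sigma$ is not universal. $\square$

In particular, $\mathsf M^k$ contains only finitely many minimal universal rules, and each of them is a pure sign condition. A point mass $\nu$ at $\sigma$ gives the uncoupled rule $\prod_i(\mathsf M_*\cup\mathsf M_{\sigma_i})$, which satisfies (c) for every prime. The next example shows that no prime can be dispensed with.

**Example 4.3** Let $k=p+1$, and let $\nu$ equal $1$ on the unit vectors and $0$ elsewhere. Denote the universal rule $\Sigma_\nu$ by $\Sigma^{(p)}$. It permits exactly the following patterns:

- those with exactly one entry $1$;
- those with no entry $1$ whose number of stars is not divisible by $p$.

Let $\tau^i$ have a $0$ in position $i$ and stars elsewhere. Then

$$
p=\sum_{i=1}^{p+1}\chi_{\tau^i}+\sum_{|\sigma|\ne1}(|\sigma|-1)\chi_\sigma ,
$$

and all patterns on the right are forbidden. So $\Sigma^{(p)}$ satisfies (b) only for the prime $p$. In particular, it contains no product of universal rules of order one.

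For distinct primes $p$ and $q$, both constants $p$ and $q$ are integer combinations of the $\chi_\tau$ forbidden by $\Sigma^{(p)}\times\Sigma^{(q)}$. Hence so is $1$. This product of two universal rules is therefore not universal.

## 5 Combining Rules

Let $\mathcal R$ be the class of closed semialgebraic cones $\Sigma\subseteq\mathsf C^k$ of all orders $k$. Call a family in $\mathcal R$ *combinable* if every finite product of its members is universal. For a cone the parameter $R$ is immaterial, and we write $\pi_\Sigma=\pi_{\Sigma,1}$. By semialgebraic triangulation, the domain of $\hat\pi_\Sigma$ is a finite complex.

Let $\mathcal K$ be the set of Morava K-theories. It consists of rational cohomology $H\mathbb Q$ and the theories $K(p,n)$, for $p$ prime and $1\le n\le\infty$. Here $K(p,\infty)$ is cohomology modulo $p$. For a pointed map $f:X\to S^d$, where $X$ is a finite complex and $d\ge1$, let $\operatorname{supp}f$ be the set of $E\in\mathcal K$ in whose reduced cohomology $f$ is nonzero. We use the following facts; see [12, 16] for background.

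**(F1)** Suspension preserves supports, and $\operatorname{supp}(f\wedge f')=\operatorname{supp}f\cap\operatorname{supp}f'$ by the Künneth isomorphism.

**(F2)** The map $f$ is nilpotent if and only if $\operatorname{supp}f=\emptyset$.

This is the nilpotence theorem [5], [12, Theorem 3]. In its published form, a map from a finite spectrum to a $p$-local spectrum is smash nilpotent if and only if it vanishes in $H\mathbb Q$ and in all $K(p,n)$. To pass to (F2), note that a rationally trivial $f$ has a stable class of finite order, so only finitely many primes matter. Moreover, $f^{\wedge(N+N')}$ factors through the $dN'$-fold suspension of $f^{\wedge N}$. So if some power is stably null-homotopic, a higher power is null-homotopic.

**(F3)** For finite $n$, the sets $\{K(p,n)\}$ and $\{K(p,m)\mid n\le m\le\infty\}$ are supports.

Indeed, there is a finite spectrum whose $E$-homology is nonzero exactly for $E$ in the second set [15]. By the periodicity theorem [12, Theorem 9], it has a self-map of positive degree that is an isomorphism in $K(p,n)$ and zero in all other members of $\mathcal K$. The Spanier–Whitehead adjoints of this map and of the identity, suitably suspended, have the stated supports.

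**(F4)** Given $f$ and $p$, for all large $n$ we have $K(p,n)\in\operatorname{supp}f$ if and only if $K(p,\infty)\in\operatorname{supp}f$. If $H\mathbb Q\in\operatorname{supp}f$, then $K(p,\infty)\in\operatorname{supp}f$ for almost all $p$. Otherwise $\operatorname{supp}f$ involves only finitely many primes.

The first assertion follows from the Atiyah–Hirzebruch spectral sequence once the period $2(p^n-1)$ exceeds $d+\dim X$. The second holds because an integral class of infinite order is nonzero modulo almost every prime. The third holds because the stable class then has finite order. By (F4), a support is determined by its members $K(p,n)$ with $n<\infty$.

Put $\operatorname{supp}\Sigma=\operatorname{supp}\hat\pi_\Sigma$. We show that multiplier rules realize every support.

**Lemma 5.1** *For every $f$ as above, some $\Sigma\in\mathcal R$ satisfies $\operatorname{supp}\Sigma=\operatorname{supp}f$.*

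**Proof.** Replace $f$ by a simplicial approximation, take its cone, and embed the domain as a graph. This only suspends $f$. We may thus assume that $f=\hat\pi$, where $Z\subseteq I^m\times I^d$ is a compact polyhedron and $\pi(t,v)=v$. Let $k=m+d$, $W=[0,2]^{2k}$ and

$$
\Sigma=\bigcup_{(t,v)\in Z}\ \prod_{i\le m}\mathsf H(t_i)\times\prod_{j\le d}\bigl(-\mathsf H(v_j)\bigr).
$$

This is a closed semialgebraic cone in $\mathsf C^k$.

Say that a map has the *stable* coincidence property if its product with the identity of every box has the coincidence property. By Lemma 3.1, this means that no suspension of the induced pointed map is null-homotopic. We claim that, for any $\pi':Z'\to W'$, the map $\pi\times\pi'$ has this property if and only if $\pi_\Sigma\times\pi'$ has it. Identity factors can be absorbed into $\pi'$. So it suffices to deduce the coincidence property of each map from the stable property of the other.

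Assume first that $\pi\times\pi'$ has the stable property. Let $(\varphi_1,\varphi_2):Z_{\Sigma,1}\times Z'\to W\times W'$ be continuous, and extend it to $I^k\times W\times Z'$. Take as unknowns $(t,v)\in Z$, $z'\in Z'$, $\theta\in I^k$ and $w\in W$. Write $\lambda=w-e(\theta)$ and $\lambda_i=(a_i,b_i)$, and set $t_i=1/2$ for $i>m$. By assumption, the following system has a solution:

$$
\begin{aligned}
w&=\varphi_1(\theta,w,z'),&\pi'(z')&=\varphi_2(\theta,w,z'),\\
\theta_i&=[\theta_i+(1-t_i)a_i-t_ib_i]\quad(i\le k),\qquad&v_j&=[v_j+(1-v_j)a_{m+j}^+-v_jb_{m+j}^+]\quad(j\le d).
\end{aligned}
$$

If $(1-t_i)a_i=t_ib_i$, then $\lambda_i\in\mathsf H(t_i)$. If $(1-t_i)a_i<t_ib_i$, then $\theta_i=0$, so $a_i\ge0$ and therefore $b_i>0$. The remaining case is symmetric. Thus $\lambda_i\in\mathsf H(t_i)$ for all $i$.

The last equations force $(1-v_j)a_{m+j}^+=v_jb_{m+j}^+$. Together with $\lambda_{m+j}\in\mathsf C$, this gives $\lambda_{m+j}\in-\mathsf H(v_j)$. Hence $\lambda\in\Sigma$, and $(\theta,w,z')$ is the required coincidence.

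Assume next that $\pi_\Sigma\times\pi'$ has the stable property. Let $(\varphi_1,\varphi_2):Z\times Z'\to I^d\times W'$ be continuous, and extend it to $I^m\times I^d\times Z'$. Take as unknowns $(\theta,w)\in Z_{\Sigma,1}$, $z'\in Z'$ and $v\in I^d$, and put $t=(\theta_1,\dots,\theta_m)$. By assumption, we can solve

$$
w=e(\theta)+(-e(t),e(v)),\qquad v=\varphi_1(t,v,z'),\qquad \pi'(z')=\varphi_2(t,v,z'),
$$

since the first right-hand side lies in $W$. Then $(-e(t),e(v))\in\Sigma$, which means that $(t,v)\in Z$. This proves the claim.

The rule built from $Z^N$ is $\Sigma^N$, up to the order of the pairs. Applying the claim to powers, we find that $f\wedge\hat\pi'$ is nilpotent if and only if $\hat\pi_\Sigma\wedge\hat\pi'$ is. By (F3), we can choose $\hat\pi'$ with support $\{K(p,n)\}$ for any $p$ and finite $n$. By (F1) and (F2), $\operatorname{supp}f$ and $\operatorname{supp}\Sigma$ therefore contain the same such theories. By (F4), they are equal. $\square$

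**Theorem 5.2** *(a) For $\Sigma_1,\dots,\Sigma_s\in\mathcal R$, the rule $\Sigma_1\times\cdots\times\Sigma_s$ is universal if and only if $\bigcap_j\operatorname{supp}\Sigma_j\ne\emptyset$.*

*(b) The maximal combinable families in $\mathcal R$ are exactly*

$$
\mathcal R_E=\{\Sigma\in\mathcal R\mid E\in\operatorname{supp}\Sigma\},\qquad E\in\mathcal K,
$$

*and these families are pairwise distinct.*

**Proof.** Part (a) follows from Theorem 3.4, (F1) and (F2). In particular, each $\mathcal R_E$ is combinable.

Consider any combinable family. By (a), the supports of its members have the finite intersection property. Either all of them contain $H\mathbb Q$, or, by (F4), one of them involves only finitely many primes. For each prime, the supports are closed subsets of the compact space $\{1,2,\dots,\infty\}$, again by (F4). In both cases they have a common element $E$, so the family lies in $\mathcal R_E$.

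It remains to show that $\mathcal R_E\not\subseteq\mathcal R_{E'}$ for $E\ne E'$. By Lemma 5.1, we only need a map whose support contains $E$ but not $E'$. If $E=K(p,n)$ with $n\le\infty$, one of the supports in (F3) will do. If $E=H\mathbb Q$ and $E'=K(p,n)$, take a map $S^1\to S^1$ of degree $p$. $\square$

Lemma 5.1 and (F3) also give universal cones $\Sigma$ for which $\hat\pi_\Sigma$ vanishes in ordinary cohomology over every field. Thus ordinary cohomology of $\hat\pi_\Sigma$ over fields cannot replace the criterion of Theorem 3.4.

## 6 Summary

Under MPEC-ACQ, universality is characterized as follows.

| Closed set $\Sigma$ | Universal if and only if |
|---|---|
| $\Sigma\subseteq\mathsf C$ | it contains $\mathbb R_+^2$ and separates $(1,-1)$ from $(-1,1)$ |
| $\Sigma\subseteq\mathsf M^k$ | it contains $\Sigma_\nu$ for a weight $\nu$ modulo a prime |
| $\Sigma\subseteq\mathsf C^k$ a semialgebraic cone | some Morava K-theory detects $\hat\pi_\Sigma$ |
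| $\Sigma\subseteq\mathsf C^k$ | no $\hat\pi_{\Sigma,R}$ is nilpotent |

When the criterion fails, some power of the rule fails at a global minimizer of an affine MPEC that satisfies MPEC-MFCQ and the MPEC-Slater condition.

We have not classified the rules that are valid for one fixed number of pairs only. For rules that do not imply C-stationarity, the criterion remains sufficient, but Example 3.6 shows that it is no longer necessary.

## References

[1] P. BEAME, R. IMPAGLIAZZO, J. KRAJÍČEK, T. PITASSI, AND P. PUDLÁK, *Lower bounds on Hilbert's Nullstellensatz and propositional proofs*, Proceedings of the London Mathematical Society, 73 (1996), pp. 1–26.

[2] M. BENKO AND H. GFRERER, *On estimating the regular normal cone to constraint systems and stationarity conditions*, Optimization, 66 (2017), pp. 61–92.

[3] A. BRESSAN, *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM Journal on Control and Optimization, 45 (2007), pp. 2054–2064.

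[4] C. DASKALAKIS, P. W. GOLDBERG, AND C. H. PAPADIMITRIOU, *The complexity of computing a Nash equilibrium*, SIAM Journal on Computing, 39 (2009), pp. 195–259.

[5] E. S. DEVINATZ, M. J. HOPKINS, AND J. H. SMITH, *Nilpotence and stable homotopy theory I*, Annals of Mathematics, 128 (1988), pp. 207–241.

[6] M. L. FLEGEL AND C. KANZOW, *An Abadie-type constraint qualification for mathematical programs with equilibrium constraints*, Preprint, University of Würzburg, November 2002. Journal version: Journal of Optimization Theory and Applications, 124 (2005), pp. 595–614. Theorem numbers refer to the preprint.

[7] M. L. FLEGEL AND C. KANZOW, *A direct proof for M-stationarity under MPEC-GCQ for mathematical programs with equilibrium constraints*, in Optimization with Multivalued Mappings, Springer, New York, 2006, pp. 111–122.

[8] H. GFRERER, *Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints*, SIAM Journal on Optimization, 24 (2014), pp. 898–931.

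[9] F. HARDER, *A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints*, arXiv:2011.04474, 2020.

[10] F. HARDER, *New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints*, arXiv:2109.01623, 2021.

[11] W. HOLSZTYŃSKI, *Universal mappings and fixed point theorems*, Bulletin de l'Académie Polonaise des Sciences, 15 (1967), pp. 433–438.

[12] M. J. HOPKINS AND J. H. SMITH, *Nilpotence and stable homotopy theory II*, Annals of Mathematics, 148 (1998), pp. 1–49.

[13] A. McLENNAN AND R. TOURKY, *From imitation games to Kakutani*, Manuscript, 2006.

[14] J.-F. MERTENS, *Stable equilibria: a reformulation, Parts I and II*, Mathematics of Operations Research, 14 (1989), pp. 575–625, and 16 (1991), pp. 694–753.

[15] S. A. MITCHELL, *Finite complexes with A(n)-free cohomology*, Topology, 24 (1985), pp. 227–246.

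[16] D. C. RAVENEL, *Nilpotence and Periodicity in Stable Homotopy Theory*, Princeton University Press, Princeton, 1992.

[17] R. T. ROCKAFELLAR AND R. J.-B. WETS, *Variational Analysis*, Springer, Berlin, 1998.

[18] H. SCHEEL AND S. SCHOLTES, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Mathematics of Operations Research, 25 (2000), pp. 1–22.

[19] H. J. SUSSMANN, *Set separation, approximating multicones, and the Lipschitz maximum principle*, Journal of Differential Equations, 243 (2007), pp. 448–488.

[20] K. WANG AND L. T. BIEGLER, *Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints*, arXiv:2603.23389, 2026.

[21] J. J. YE, *Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints*, Journal of Mathematical Analysis and Applications, 307 (2005), pp. 350–369.

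[22] E. C. ZEEMAN, *On the dunce hat*, Topology, 2 (1963), pp. 341–358.

*Note on Section 4.* A representation of $1$ by the functions $\chi_\tau$ has the form of a Nullstellensatz refutation, and Example 4.3 is in the spirit of the modular counting principles studied in [1].
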